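# A single-energy proof of a corrected convergence theorem for event-triggered generalized Nash equilibrium seeking on unbalanced digraphs

Claude

*Autonomous unpublished manuscript*

This paper revisits a theorem of Cai, Nan and Gao on generalized Nash equilibrium seeking by double-integrator agents. The setting is a strongly monotone aggregative game with Lipschitz data and affine equality constraints, played over a strongly connected digraph. The theorem is shown to be false as stated: its aggregator estimate is biased, and its damping condition is insufficient even after the bias is removed. A corrected theorem is proved, with a repaired estimator, a safeguard against division by zero, and a new explicit lower bound on the damping. It keeps the original assumptions on the game and the graph. Given enough damping, it also admits all the original consensus gains and triggering thresholds. One quadratic energy and Gronwall's inequality yield both convergence and the absence of Zeno behavior.

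**Key words:** aggregative games, generalized Nash equilibrium, event-triggered communication, unbalanced digraphs

## 1. Introduction

In an aggregative game, each cost depends on the agent's own strategy and on a sum of contributions from all agents. To reach a generalized Nash equilibrium (GNE) through local communication, the agents must track this sum and agree on a multiplier for the shared constraints. On an unbalanced digraph, they must also compensate for the unequal weights that consensus assigns to them.

Bianchi and Grammatico [2] treated multi-integrator agents on undirected graphs. Cai, Xiao and Wei [3] studied balanced digraphs by singular perturbations. For Nash equilibria, unbalanced digraphs were considered in [4, 5], and [5] treats the error in an estimated left eigenvector as a vanishing perturbation. The closest work is that of Cai, Nan and Gao [1], which combines double integrators, coupled constraints, unbalanced digraphs and event-triggered broadcasts. The argument for its main result, [1, Theorem 1], passes through three subsystem estimates, a small-gain theorem and input-to-state stability.

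That theorem cannot be proved as stated, because it is false. The contributions of the present paper are the following.

1. A corrected version is proved under the assumptions of [1] (Theorem 1). The aggregator estimator is repaired, a division is safeguarded, and the damping condition is replaced by one that depends on the consensus gains.
2. The proof is elementary. After a change of variables, the network errors are driven by the velocity and by exponentially decaying terms, so damping absorbs them. No small-gain theorem, time-scale separation or invariance principle is used, and no result of [1] is assumed.
3. Counterexamples show that both the estimator and the gain conditions of [1] need correction (Proposition 1).

Section 2 states the problem. Section 3 gives the algorithm and the proof. Section 4 contains the counterexamples, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm{col}$ stacks vectors, and $\mathrm{blk}$ forms a block diagonal matrix. The all-ones vector is $1_N$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with an identity matrix.

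## 2. Problem formulation

There are $N\ge2$ agents. Agent $i$ controls the acceleration of its strategy $x_i\in\mathbb R^n$ and faces the problem

$$\min_{x_i}J_i(x_i,\sigma(x))\quad\text{s.t.}\quad\sum_{j}A_jx_j=\sum_jd_j,\qquad \sigma(x)=\sum_j\phi_j(x_j).\tag{1}$$

Each $A_j$ has full row rank. Write $x=\mathrm{col}(x_i)$, $d=\mathrm{col}(d_i)$, $\phi(x)=\mathrm{col}(\phi_i(x_i))$, and

$$A=\mathrm{blk}\{A_1,\dots,A_N\},\qquad B=[A_1,\dots,A_N].$$

Let $F(x)$ stack the gradients of the maps $x_i\mapsto J_i(x_i,\sigma(x))$. Let $G(x,\eta)$ stack the same gradients, with the value $\sigma(x)$ replaced in the $i$th block by an estimate $\eta_i$. Thus $G(x,1_N\otimes\sigma(x))=F(x)$.

The weight $a_{ij}\ge0$ is positive when agent $i$ receives from agent $j$. The Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The following assumptions are those of [1].

**Assumption 1** *The digraph is strongly connected.*

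**Assumption 2** *Each $J_i(x_i,\sigma(x))$ is $C^1$ in $x$ and convex in $x_i$. Each $\phi_i$ is differentiable and $\kappa_3$-Lipschitz, with $\kappa_3>0$.*

**Assumption 3** *$F$ is $\mu$-strongly monotone, with $\mu>0$.*

**Assumption 4** *$G$ is $\kappa_1$-Lipschitz in $x$ and $\kappa_2$-Lipschitz in $\eta$, with $\kappa_1,\kappa_2>0$.*

Let $\kappa$ be a Lipschitz constant of $F$. One may always take $\kappa=\kappa_1+N\kappa_2\kappa_3$.

By the Perron–Frobenius theorem, there is a positive vector $\xi$ with $\xi^TL=0$ and $\sum_i\xi_i=1$. Denote its extreme entries by $\xi_{\min}$ and $\xi_{\max}$, and put $\Xi=\mathrm{diag}(\xi)$. For a stacked vector $y$, define

$$\bar y=\sum_i\xi_iy_i,\qquad Py=y-1_N\otimes\bar y,\qquad\|y\|_\Xi^2=y^T\Xi y.$$

Then $PL=LP=L$, and $y^T\Xi P=y^T\Xi$ whenever $\bar y=0$. Let $\varrho_2$ be the second smallest eigenvalue of $(\Xi L+L^T\Xi)/2$, and put $\gamma=\varrho_2/\xi_{\max}$. The next two lemmas are standard.

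**Lemma 1** *Under Assumption 1, $\gamma>0$, and $y^T\Xi Ly\ge\gamma\|y\|_\Xi^2$ whenever $\bar y=0$.*

**Proof.** Since $\xi^TL=0$, we have $y^T\Xi Ly=\frac12\sum_{i,j}\xi_ia_{ij}\|y_i-y_j\|^2$. This vanishes only at consensus, so $\varrho_2>0$. If $\bar y=0$ and $a=\frac1N\sum_iy_i$, then

$$y^T\Xi Ly\ge\varrho_2\|y-1_N\otimes a\|^2\ge\gamma\|y-1_N\otimes a\|_\Xi^2=\gamma(\|y\|_\Xi^2+\|a\|^2).\qquad\square$$

**Definition 1** *A GNE is a feasible profile at which no agent can lower its cost by a feasible unilateral change.*

**Lemma 2** *Under Assumptions 2–4, there is exactly one pair $(x^*,\lambda^*)$ satisfying*

$$F(x^*)+B^T\lambda^*=0,\qquad Bx^*=\sum_id_i,\tag{2}$$

*and $x^*$ is a GNE.*

**Proof.** Let $\Pi$ be the projection onto the feasible affine space. The map $x\mapsto\Pi(x-\mu\kappa^{-2}F(x))$ is a contraction with constant $\sqrt{1-\mu^2/\kappa^2}$. Its fixed points are the feasible points with $F(x)\perp\ker B$. Since $B^T$ is injective, (2) has a unique solution. A feasible deviation of agent $i$ lies in $\ker A_i$, so it is orthogonal to that agent's gradient $-A_i^T\lambda^*$. By convexity, it cannot lower the cost. $\square$

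Other GNEs may exist. The target here, as in [1], is the variational GNE $x^*$ defined by (2).

## 3. The corrected algorithm and its convergence

Let $K=\mathrm{diag}(k_1,\dots,k_N)$ and $\underline k=\min_ik_i$. A hat denotes the most recently broadcast value. The algorithm is

$$\begin{aligned}
\dot x&=v,&\dot v&=-Kv-G(x,\eta)-A^T\lambda,\\
\dot\lambda&=-\alpha L\hat\lambda-z+\Theta(Ax-d),\qquad&\dot z&=\alpha L\hat\lambda,\\
\eta&=s+\Theta\phi(x),&\dot s&=-\beta L\hat\eta,\\
\dot r&=-L\hat r.
\end{aligned}\tag{3}$$

Initially $\lambda$, $z$ and $s$ are zero, and $r_i\in\mathbb R^N$ is the $i$th unit vector. Agent $i$ broadcasts at time $0$, and again whenever

$$\|\mathrm{col}(\hat\lambda_i-\lambda_i,\ \hat\eta_i-\eta_i,\ \hat r_i-r_i)\|\ge\zeta_i(t):=\zeta_{i1}e^{-\zeta_{i2}t},\tag{4}$$

where $\zeta_{i1},\zeta_{i2}>0$ are arbitrary. This is the rule of [1]; such thresholds appear earlier in [6]. With $r_i^i$ the $i$th entry of $r_i$, the weights are

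$$\Theta=\mathrm{diag}(\theta_i),\qquad\theta_i=1/\max\{r_i^i,\zeta_i(t)\}.\tag{5}$$

The algorithm of [1] differs in two places. It uses

$$\theta_i=1/r_i^i,\qquad\dot\eta=-\beta L\hat\eta+\Theta\tfrac{d}{dt}\phi(x),\quad\eta(0)=\phi(x(0)).\tag{6}$$

Thus (3) moves $\Theta$ inside the derivative, which gives a weighted form of the tracker in [2], and (5) prevents division by zero. Both changes use only local information.

Between broadcasts, (3) is locally Lipschitz in the state. Let $[0,T)$ be the maximal interval on which the solution exists and broadcasts do not accumulate. Below, $C$ and $c$ are positive constants, independent of $t$, which may change from line to line. By (4), all broadcast errors are at most $Ce^{-ct}$. Since $\xi^TL=0$, three means are conserved:

$$\bar z=0,\qquad\bar s=0,\qquad\bar r=\xi.\tag{7}$$

**Lemma 3** *Under Assumption 1, $\|\Theta-\Xi^{-1}\|\le Ce^{-ct}$ on $[0,T)$.*

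**Proof.** By (7), $Pr=r-1_N\otimes\xi$. Lemma 1 and Young's inequality give

$$\tfrac d{dt}\|Pr\|_\Xi^2\le-\gamma\|Pr\|_\Xi^2+Ce^{-ct}.$$

Hence $|r_i^i-\xi_i|\le Ce^{-ct}$, and $|\theta_i^{-1}-\xi_i|\le|r_i^i-\xi_i|+\zeta_i\le Ce^{-ct}$. Also $\theta_i^{-1}\ge\max\{\xi_i-Ce^{-ct},\zeta_i(t)\}$, and the right side has a positive infimum over $t\ge0$. Taking reciprocals proves the claim. $\square$

**Theorem 1** *Let Assumptions 1–4 hold, and let $\alpha>\xi_{\max}/\varrho_2$ and $\beta>0$. Fix any $\tau\in(0,\mu/\|B\|^2)$, and put $\mu_\tau=\mu-\tau\|B\|^2$, $\kappa_\tau=\kappa+\tau\|B\|^2$ and*

$$\Gamma_1=\frac{\|A\|^2}{2\xi_{\min}\sqrt{\alpha\gamma-1}},\qquad\Gamma_2=\frac{\kappa_2\kappa_3}{\beta\gamma\xi_{\min}},\qquad\Gamma=\Gamma_1+\Gamma_2.$$

*Suppose that*

$$\underline k>\frac1\tau+\Gamma+\frac{(\tau\kappa_\tau+\Gamma)^2}{4\tau\mu_\tau}.\tag{8}$$

*Then, for all $x(0)$ and $v(0)$, the solution of (3)–(5) exists on $[0,\infty)$, has finitely many broadcasts in every bounded interval, and satisfies $x(t)\to x^*$.*

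**Proof.** *Step 1: coordinates.* Define

$$\begin{gathered}\tilde x=x-x^*,\qquad m=\bar\lambda-\lambda^*+\tau B\tilde x,\qquad\ell=P\lambda,\\ w=P\big(\lambda+z-\Xi^{-1}(Ax-d)\big),\qquad h=P\big(s+\Xi^{-1}\phi(x)\big).\end{gathered}$$

Write $\simeq$ for equality up to a remainder of norm at most $Ce^{-ct}(1+\|\tilde x\|)$. By (4), Lemma 3 and the Lipschitz assumptions, removing the hats in (3) and replacing $\Theta$ by $\Xi^{-1}$ produces only such remainders. From (2) and (7) we get $\dot{\bar\lambda}\simeq B\tilde x$ and $\eta\simeq h+1_N\otimes\sigma(x)$. Therefore

$$\begin{aligned}
\dot{\tilde x}&=v,&\dot\ell&\simeq-\alpha L\ell+\ell-w,\\
\dot v&\simeq-Kv-H-B^Tm-u,\qquad&\dot w&\simeq\ell-w-P\Xi^{-1}Av,\\
\dot m&\simeq B(\tilde x+\tau v),&\dot h&\simeq-\beta Lh+P\Xi^{-1}\tfrac d{dt}\phi(x),
\end{aligned}\tag{9}$$

where

$$H=F(x)-F(x^*)-\tau B^TB\tilde x,\qquad u=A^T\ell+G(x,h+1_N\otimes\sigma(x))-F(x).$$

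Put $X=\|\tilde x\|$, $U=\|v\|$ and $Y=\|u\|/\Gamma$. The assumptions give

$$\tilde x^TH\ge\mu_\tau X^2,\quad\|H\|\le\kappa_\tau X,\quad\|u\|\le\|A\|\|\ell\|+\kappa_2\|h\|,\quad\|\tfrac d{dt}\phi(x)\|\le\kappa_3U.$$

*Step 2: the energy.* For a number $\nu>0$ chosen below, let $V=V_0+\frac12(\tau+\nu^{-1})W$, where

$$V_0=\tfrac12\tilde x^TK\tilde x+\tilde x^Tv+\tfrac\tau2\|v\|^2+\tfrac12\|m\|^2,\qquad W=\frac{\|\ell\|_\Xi^2+\|w\|_\Xi^2}{\sqrt{\alpha\gamma-1}}+\frac{\kappa_2}{\kappa_3}\|h\|_\Xi^2.$$

Since $\tau\underline k>1$, $V$ is a positive definite quadratic form in $(\tilde x,v,m,\ell,w,h)$. A prime denotes the derivative computed from (9) without the remainders, which are restored in Step 3.

By Lemma 1 and Young's inequality,

$$\begin{aligned}
\tfrac12(\|\ell\|_\Xi^2+\|w\|_\Xi^2)'&=-\alpha\ell^T\Xi L\ell+\|\ell\|_\Xi^2-\|w\|_\Xi^2-w^TAv\\
&\le-(\alpha\gamma-1)\xi_{\min}\|\ell\|^2+\frac{\|A\|^2}{4\xi_{\min}}U^2,\\
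\tfrac12(\|h\|_\Xi^2)'&=-\beta h^T\Xi Lh+h^T\tfrac d{dt}\phi(x)\\
&\le-\frac{\beta\gamma\xi_{\min}}2\|h\|^2+\frac{\kappa_3^2}{2\beta\gamma\xi_{\min}}U^2.
\end{aligned}\tag{10}$$

The Cauchy–Schwarz inequality then gives

$$W'\le\Gamma U^2-\frac{\|A\|^2\|\ell\|^2}{\Gamma_1}-\frac{\kappa_2^2\|h\|^2}{\Gamma_2}\le\Gamma(U^2-Y^2).\tag{11}$$

In $V_0'$, the terms containing $m$ cancel:

$$\begin{aligned}V_0'&=\|v\|^2-\tau v^TKv-(\tilde x+\tau v)^T(H+u)\\&\le-\mu_\tau X^2-(\tau\underline k-1)U^2+\tau\kappa_\tau XU+\Gamma XY+\tau\Gamma UY.\end{aligned}$$

Use $2XU\le\nu X^2+U^2/\nu$, $2XY\le\nu X^2+Y^2/\nu$ and $2UY\le U^2+Y^2$. Adding $\frac12(\tau+\nu^{-1})$ times (11) cancels $Y^2$. With $M=\tau\kappa_\tau+\Gamma$, this leaves

$$V'\le-\Big(\mu_\tau-\frac{\nu M}2\Big)X^2-\Big(\tau\underline k-1-\tau\Gamma-\frac M{2\nu}\Big)U^2.$$

By (8), both brackets are positive when $\nu$ is slightly smaller than $2\mu_\tau/M$. Fix such a $\nu$.

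*Step 3: conclusion.* Since $V$ is quadratic and positive definite, restoring the remainders gives, for some $\delta>0$ and between broadcasts,

$$\dot V\le-\delta(X^2+U^2)+Ce^{-ct}(1+V).\tag{12}$$

The function $V$ is continuous in time, so Gronwall's inequality gives $1+V\le(1+V(0))e^{C/c}$ on $[0,T)$. Integrating (12) then shows that $\int_0^T(X^2+U^2)\,dt<\infty$.

By this bound on $V$, (7) and the proof of Lemma 3, all states of (3) and their derivatives are bounded. Hence $\lambda$, $r$, $\Theta$ and $\eta$ are Lipschitz in time. Let $D>0$ be a Lipschitz constant of $\mathrm{col}(\lambda,\eta,r)$. If $T<\infty$, consecutive broadcasts of agent $i$ are at least $\zeta_i(T)/D$ apart. There are then finitely many broadcasts, and the bounded solution extends past $T$. This contradicts maximality, so $T=\infty$.

Finally, $|\frac d{dt}X^2|\le X^2+U^2$ is integrable, so $X^2$ has a limit. The limit is zero because $X^2$ is integrable. $\square$

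**Remark 1** *The other states also converge. Since $v\in L^2$ and $\dot v$ is bounded, $v\to0$. By Lemma 1 and the equalities in (10), $(\ell,w,h)$ obeys an exponentially stable linear system with vanishing input, so it tends to zero. Integrating the $v$-equation over $[t,t+1]$ and using $\dot m\to0$ gives $B^Tm\to0$, hence $m\to0$. Thus $\lambda_i\to\lambda^*$, $\eta_i\to\sigma(x^*)$ and $z\to\Xi^{-1}(Ax^*-d)$.*

**Remark 2** *The pairing of $\lambda$ with $\lambda+z$ in the energy comes from [1, 3]. The extrapolated position $x+\tau v$ is used in [2, 7], where it is built into the multiplier update. Here that update is not extrapolated, and the shift $\tau B\tilde x$ in $m$ produces the same cancellation in the analysis. Centering $w$ at the current $x$, rather than at $x^*$, makes $v$ the input of the network errors.*

## 4. Counterexamples to the original statement

Theorem 1 of [1] asserts that the algorithm with (6) converges to the GNE under Assumptions 1–4, provided that

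$$\underline k>\max\Big\{\frac{a_1}{2\mu},2\kappa_1^2\Big\},\quad\alpha>\frac{2\xi_{\max}^2}{\varrho_2\xi_{\min}},\quad0<\beta<\frac{\sqrt{2\rho_1\rho_2\varepsilon_1\kappa_3}}{(\delta_1-3\sqrt{10}\|A\|\rho_1\rho_2\varepsilon_1)\varrho_2}.\tag{13}$$

Here $a_1>1+\sqrt2/\kappa_1$, and

$$\begin{gathered}\delta_1=\min\{\mu\underline k-\tfrac12,\ a_1\underline k-\tfrac12(a_1+1)^2\kappa_1^2\},\qquad\rho_1=\min\{\underline k,a_1+1\},\\ \rho_2=\max\{\kappa_2,\|A\|\},\qquad\varepsilon_1=\max\{a_1+\tfrac32,\tfrac32\underline k^2\}.\end{gathered}$$

Two evident misprints in [1] are read as its own analysis reads them. The consensus term for $\eta$ has a minus sign, and $r_i(0)$ is the $i$th unit vector. The printed value $r_i^i(0)=0$ would leave (6) undefined.

Consider the game with $x_i=(p_i,q_i)\in\mathbb R^2$ and

$$J_i=\tfrac12\|x_i\|^2+\tfrac12(\sigma-1)^2,\qquad\phi_i=p_i+1,\qquad A_i=[0,\ 10^{-3}],\qquad d_i=0.\tag{14}$$

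Here $G_i=(p_i+\eta_i-1,\ q_i)$, and Assumptions 2–4 hold with $\mu=\kappa_1=\kappa_2=\kappa_3=1$. Take $k_i=4$ and $a_1=3$. Then $\delta_1=3.5$, $\rho_1=4$, $\rho_2=1$ and $\varepsilon_1=24$, so $3\sqrt{10}\|A\|\rho_1\rho_2\varepsilon_1<1$. Thus, on every strongly connected digraph, (13) holds for large $\alpha$ and small $\beta$.

**Proposition 1** *Consider (14) with $k_i=4$ and any $\alpha,\beta>0$.*

*(a) On every strongly connected digraph with $N\ge2$, the original algorithm started at $x(0)=v(0)=0$ does not converge to a GNE.*

*(b) For a suitable complete graph, thresholds and initial strategies, neither the original algorithm nor (3)–(5) converges to a GNE.*

**Proof.** (a) As long as the solution exists, $x$, $v$, $\lambda$ and $z$ remain zero and $\eta_i=1$, whatever $r$ does. But $\partial J_i/\partial p_i=N-1\ne0$ at $x=0$, and $p_i$ is unconstrained. So $x=0$ is not a GNE.

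(b) Take $N=5\cdot10^6$, all edge weights equal to $\omega/N$, and $\zeta_i(t)=e^{-\omega t/2}/(4N)$, where $\omega$ will be large. Start from $x_i(0)=(0,1)$ and $v(0)=0$. By symmetry and uniqueness, the agents broadcast simultaneously and share the values $q=q_i$, $\lambda_i$ and $\rho=r_i^i$. In particular, $z=0$.

By (7), $\dot\rho=-\omega(\rho-1/N)-\omega(\hat\rho-\rho)$. Variation of constants and (4) give

$$\big|\rho-\tfrac1N-(1-\tfrac1N)e^{-\omega t}\big|\le\tfrac1{2N}e^{-\omega t/2}.$$

Hence $\rho\ge1/(2N)$, and the safeguard in (5) is inactive. In both algorithms,

$$\dddot q+4\ddot q+\dot q+f(t)q=0,\qquad(q,\dot q,\ddot q)(0)=(1,0,-1),$$

where $f=5/(N\rho)$ satisfies $0<f\le10$ and $|f-5|\le10Ne^{-\omega t/2}$.

Let $E=(\ddot q+4\dot q)^2+\dot q^2+10q\dot q+20q^2$. Then $E(0)=21$ and

$$\dot E=2\dot q^2+2(5-f)\,q\,(\ddot q+4\dot q).$$

Since $0<f\le10$, we have $|q(\ddot q+4\dot q)|\le C_0e^{C_0t}$ with $C_0$ independent of $\omega$. So for large $\omega$ and all $t$,

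$$E(t)\ge21-\frac{20NC_0}{\omega/2-C_0}\ge20.$$

Convergence to a feasible profile would force $q\to0$. Then $\psi=\dot q$ would solve the stable equation $\ddot\psi+4\dot\psi+\psi=-fq$ with vanishing input. This gives $\dot q,\ddot q\to0$ and $E\to0$, a contradiction. $\square$

**Remark 3** *Part (a) reflects the failure of the identity $\bar\eta=\sigma(x)$ used in [1, Lemma 3]. Part (b) reflects the use, in the proof of [1, Theorem 1], of a spectral-gap inequality for a multiplier error whose mean need not vanish. A safeguard such as (5) is also needed. Until the first broadcast after time zero, $r_i^i=1-t\sum_{j\ne i}a_{ij}$, and in (a) some $r_i^i$ reaches zero if the thresholds are large.*

**Remark 4** *Every pair $\alpha,\beta$ allowed by (13) is allowed by Theorem 1, with the damping chosen by (8). The original damping range is also recovered, for all large $\alpha$ and $\beta$, if $\kappa_1$ and $\|A\|$ are replaced by $\kappa$ and $\|B\|$ in (13) and its constants.*

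*To see this, write $k=\underline k$ and $b=\|B\|^2$. Since $\mu\le\kappa$, the first condition gives $k^2>a_1\kappa>1$ and $\kappa^2<k/2$. Positivity of the last denominator gives $\mu k-\frac12>14bk^2$, and hence $b<1$. Therefore*

$$(\kappa+2b/k)^2<k/2+8b<k^2(\mu-2b/k).$$

*This is (8) with $\tau=2/k$ and $\Gamma=0$, and $\Gamma\to0$ as $\alpha,\beta\to\infty$.*

## 5. Conclusion

The convergence theorem of [1] fails as stated. With the repaired algorithm (3)–(5) and the gain conditions of Theorem 1, its conclusion holds under the original assumptions on the game and the digraph. Global existence, exclusion of Zeno behavior and convergence to the variational GNE all follow from the single inequality (12). The damping bound (8) is sufficient and is not claimed to be optimal.
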